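\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[parfill]{parskip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title{\Large\textbf{AN EXPONENTIAL ADVANTAGE IN THE\\ GENERALIZED COVER'S PROBLEM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diamond \cite{Dia} showed that a player who sees $n$ adversarial real numbers in random order can predict all of their successive relative ranks with probability greater than $1/n!$. We give a single strategy which beats $1/n!$ on every set, and which wins with probability at least $2^{n-O((\log^*N+\log n)\log n)}/n!$ whenever the numbers lie in $[-N,N]$ and are at least $1/N$ apart. For integers from $\{1,\dots,N\}$, the value of the game as $n\to\infty$ is $(2+o(1))^n/n!$, provided that $N/n\to\infty$ and $\log^*N=o(n)$. Its ratio to $1/n!$ is exponentially large when $\log^*N\le(1-\varepsilon)n$, and tends to $1$ when $\log^*N\ge(1+\varepsilon)n$. For the last guess alone, and $N\ge n^6$, the value is $\frac1n\max\{1,\,2-\frac{\log^*N}{n}\}+O(n^{-2}\log n)$.
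\end{abstract}

\section{Introduction}
\begin{quote}
Player 1 hides $n$ different numbers on $n$ cards, which are then shuffled. Player 2 turns the cards over one by one. Before each turn but the first, he must announce where the coming number will fall among those he has seen, and one wrong announcement loses the game.

Blind guessing wins once in $n!$ plays. \textit{How much is it worth to be able to read the numbers?}
\end{quote}
For $n=2$ this is the puzzle of Cover \cite{Cov}, whose relatives are discussed by Gnedin \cite{Gne}. The general game is due to Diamond \cite{Dia}, who proved that Player 2 can always do strictly better than $1/n!$. His theorem gives no estimate of the gain.

The closest quantitative results concern the last guess alone, with numbers from $[N]=\{1,\dots,N\}$. Jakobsen \cite{Jak} showed, for fixed $n$, that the best advantage in guessing the rank of one missing number has order $1/\log^{(n-2)}N$, where the superscript denotes iteration. Gravin, Sun, and Tang \cite{GST} call this the \textit{die guessing game}. They win it with probability $\frac1n\bigl(1+\Omega(1/\log^{(c)}N)\bigr)$ for any constant $c\le n-2$, and they too show that a range of tower size makes the advantage negligible. Both papers study how slowly a small advantage vanishes.

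We ask how large the advantage becomes as $n$ grows. We show that Player 2 can nearly \textit{double} his chances at every stage at which many more than $\log^*N$ numbers are visible. This has three consequences.
\begin{itemize}
\item Over the reals, one strategy retains Diamond's strict inequality on every set, and gains a factor $2^{n-O((\log^*N+\log n)\log n)}$ on every $1/N$-separated subset of $[-N,N]$, without knowing $N$ (Theorem \ref{main}).
\item On $[N]$, the optimal gain is $(2+o(1))^n$ whenever $N/n\to\infty$ and $\log^*N=o(n)$, so the base $2$ is exact. The gain passes from exponential to negligible at $\log^*N=(1+o(1))n$ (Theorem \ref{value}).
\item In the die guessing game with $N\ge n^6$, the optimal gain is $\max\{1,2-(\log^*N)/n\}$, up to an error $O((\log n)/n)$ which is uniform in $N$ (Theorem \ref{die}, in the appendix).
\end{itemize}
When $(\log^*N)/n$ tends to a constant in $(0,1)$, our bounds do not determine the exponential rate of the full game; see Remark \ref{open}.

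Our main guessing rule borrows from differentially private algorithms for finding an interior point of a data set \cite{BNSV,KLMNS,CLNSS}. From the algorithm TreeLog of Kaplan, Ligett, Mansour, Naor, and Stemmer \cite{KLMNS} we take the recursion on the depths at which points leave a heavy path of a binary tree, and the use of subtree boundaries as thresholds. The exponential weighting is that of McSherry and Talwar \cite{MT}. Such algorithms should themselves yield a near-doubling once $n$ exceeds $\log^*N$ by a large polylogarithmic factor, but they give up many points at each level of recursion. Our rule gives up the worth of only \textit{one} point per level. Together with matching constructions for Player 1, this is what yields the sharp threshold and constants.

\subsection{Two earlier results}
We use two known theorems. Here $\exp_2^j$ is the $j$-fold iterate of $x\mapsto2^x$.

\begin{theorem}[Diamond \cite{Dia}]\label{diamond}
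For each $n\ge2$, Player 2 has a strategy which wins with probability greater than $1/n!$ against every set of $n$ real numbers.
\end{theorem}

\begin{theorem}[Jakobsen {\cite[Lemma 14 and Proposition 6]{Jak}}]\label{jakobsen}
For $k\ge3$ and $0<\varepsilon<1$, there are random positive integers $X_1<\dots<X_k\le\exp_2^{k-2}(4\lceil1/\varepsilon\rceil+6)$ such that the laws of any two subsequences of equal length are within total variation distance $k^2\varepsilon$.
\end{theorem}

\subsection{Notations and terminology}
We put $\tow(j)=\exp_2^j(1)$ and $\log^*N=\min\{j\ge0:\tow(j)\ge N\}$. All implied constants below are absolute. For $N\ge2$, a finite set of reals is \textit{$N$-bounded} if it lies in $[-N,N]$ and its elements are at least $1/N$ apart. Every subset of $[N]$ is $N$-bounded.

\begin{definition}
A \textit{list} is a sequence $M=(y_1\le\dots\le y_m)$ in a linearly ordered set, and $M_{-i}$ is $M$ without its $i$th entry. Finite sets are regarded as lists. A list of length $m-1$ has $m$ \textit{slots}, slot $i$ being the place preceded by exactly $i-1$ entries. A \textit{rule} $f$ assigns to each list $A$ a probability distribution $f(A)$ on its slots. Its \textit{score} on $M$ is
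\[D_f(M)=\sum_{i=1}^m f(M_{-i})(i).\]
\end{definition}
Thus $f$ locates a randomly deleted entry with probability $D_f(M)/m$. Uniform guessing has score $1$.

\begin{definition}
Fix a strategy of Player 2, and let $A$ be a nonempty set of at most $n$ numbers. For each ordering of $A$, take the probability that his first $|A|-1$ guesses are right when the first numbers arrive in that order. The \textit{weight} $W(A)$ is the sum of these probabilities. For $|A|<n$, we let $\varphi(A,i)$ be the same sum with the added requirement that his next guess be slot $i$.
\end{definition}
Player 2 wins against an $n$-set $S$ with probability $W(S)/n!$. Singletons have weight $1$, and
\begin{equation}\label{flow}
\sum_i\varphi(A,i)=W(A),\qquad W(S)=\sum_i\varphi(S_{-i},i)\quad(2\le|S|\le n).
\end{equation}
If he applies a rule $f$ on seeing $A$, then $\varphi(A,i)=W(A)f(A)(i)$.

Our rules act on lists of infinite binary sequences, ordered lexicographically. We identify a real number $x$ with the binary expansion, not ending in all ones, of $\frac12\bigl(1+\frac{x}{1+|x|}\bigr)$. This preserves order.

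\begin{definition}
Let $\delta(y,z)\in\{1,2,\dots,\infty\}$ be the first position at which the sequences $y$ and $z$ differ. Let $r(M)$ be the largest finite value of $\delta$ on pairs of entries of $M$, or $0$ if there is none. The \textit{level} $\ell(M)$ is the least $j\ge1$ with $r(M)\le4\tow(j)+1$. In particular, $\ell(M)\ge2$ exactly when $r(M)\ge10$.
\end{definition}

We turn positions back into sequences by a code of Elias \cite{Eli}. For $t\ge1$ and $h=\lfloor\log_2t\rfloor$, let $\gamma(t)$ consist of $h$ ones, a zero, the last $h$ binary digits of $t$, and then zeros. Let $\gamma(\infty)$ consist of ones. For $s<t\le\infty$ we have $\gamma(s)<\gamma(t)$ and $\delta(\gamma(s),\gamma(t))\le2\lfloor\log_2s\rfloor+1$.

\begin{lemma}\label{level}
\textup{(i)} An $N$-bounded set has level at most $\log^*N$.

\textup{(ii)} If $\ell(M)\ge2$, and each entry of a list $M'$ is $\gamma(t)$ with $t\le r(M)$ or $t=\infty$, then $\ell(M')\le\ell(M)-1$.
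\end{lemma}
\begin{proof}
(i) The map $x\mapsto\frac12\bigl(1+\frac{x}{1+|x|}\bigr)$ has derivative at least $1/(8N^2)$ on $[-N,N]$. The images are therefore at least $1/(8N^3)$ apart, so $r\le4+3\log_2N\le4N+1$.

(ii) With $j=\ell(M)$, we have
\[r(M')\le2\lfloor\log_2(4\tow(j)+1)\rfloor+1=2\tow(j-1)+5\le4\tow(j-1)+1.\qedhere\]
\end{proof}

\section{Results}
The idea behind the factor $2$ can be put in words.
\begin{quote}
Player 2 looks for a landmark between two of the numbers, and guesses that the missing number belongs beside it. If the landmark can still be recognized when either of its two neighbors is missing, then he is right in \textit{two} cases where a blind guess is right in one.
\end{quote}

\subsection{A rule with score nearly two}
Let $v$ be a finite binary word which begins some entry of a list. The entries beginning with $v$ are consecutive, and we write $\lambda(v)$ and $\rho(v)$ for the numbers of entries before and after them. We call $v$ a \textit{fork} if both of its \textit{children} $v0$ and $v1$ begin some entry.

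\begin{definition}
A fork $v$ divides the list into four consecutive groups: the first $\lambda(v)$ entries, those beginning with $v0$, those beginning with $v1$, and the last $\rho(v)$. A value $y$ occurring in the list divides it into three: the entries less than, equal to, and greater than $y$. The outer groups may be empty. Each boundary between neighboring groups is a \textit{cut}, whose \textit{quality} is the size of the smaller of those two groups. A cut is named by its fork or value together with the choice of boundary, so several cuts may occupy one slot.
\end{definition}

For a list $M$ of length $m$, we record three immediate facts.
\begin{itemize}
\item[(C1)] $M$ has at most $m-1$ forks and $m$ values, hence fewer than $5m$ cuts.
\item[(C2)] Each cut of $M_{-i}$ is a cut of $M$, where its quality is at least as large.
\item[(C3)] A cut of $M$ of quality $q\ge2$ between entries $i$ and $i+1$ is a cut of $M_{-i}$ in slot $i$, and a cut of $M_{-(i+1)}$ in slot $i+1$. In each it has quality at least $q-1$.
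\end{itemize}
The \textit{mirror image} of a list is obtained by complementing all digits and reversing the order. This reverses the slots, exchanges $\lambda$ with $\rho$, and preserves qualities and level.

\begin{strategy}[The rule $f$]\label{rulef}
Let $A=(a_1,\dots,a_{m-1})$. If $m\le200$, Player 2 guesses uniformly. Otherwise he puts
\[w(q)=m^{50q/m-4},\]
and lets $Z(A)$ be the sum of $w(q)$ over the cuts of $A$, where $q$ is the quality of the cut. He selects each cut with probability $w(q)/(1+Z(A))$, and guesses its slot. With the remaining probability $1/(1+Z(A))$ he uses the following \textit{descent rule} $d$.

If one value fills more than half of $A$, he guesses uniformly. If not, let $u$ be the longest word which begins more than half of the entries. Suppose that $\lambda(u)\ge\rho(u)$, and write $\rho=\rho(u)$. Let $z=a_{m-1-\rho}$, the last entry beginning with $u$.
\begin{itemize}
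\item With probability $\frac{1+\rho}{m-1}$, he guesses slot $m-\rho$, just after $z$.
\item With probability $\frac{m-2-\rho}{m-1}$, he forms the shorter list $A'=\bigl(\gamma(\delta(a_j,z))\bigr)_{1\le j\le m-2-\rho}$, draws a slot number from $f(A')$, and guesses the slot of $A$ with that number.
\end{itemize}
If $\lambda(u)<\rho(u)$, he applies $d$ to the mirror image of $A$ and reflects the answer.
\end{strategy}

\begin{remark}
The sequence $A'$ is a list because $\delta(a_j,z)$ is nondecreasing as $a_j$ approaches $z$ from below. The rule makes no reference to $n$ or $N$.
\end{remark}

\begin{proposition}\label{score}
Let $M$ be a list of length $m\ge2$ in which no value occurs more than $m/2$ times. Then
\[D_f(M)\ge2-\frac{\ell(M)-1+110\ln m}{m-1}.\]
\end{proposition}
\begin{proof}
Define the \textit{loss} $\Lambda_f(M)=(m-1)(2-D_f(M))$, and likewise $\Lambda_d(M)$. Each is at most $2(m-1)$. We prove that $\Lambda_f(M)\le\ell(M)-1+110\ln m$ by induction on $m$. For $2\le m\le200$ this follows from $2(m-1)\le110\ln m$. So let $m>200$, write $M=(y_1,\dots,y_m)$, and put $K=m/10$.

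\textit{Step 1: the contribution of the cuts.} All the lists $M_{-i}$ use the same function $w$. Let $Z$ be the sum of this function over the cuts of $M$, and put $p=Z/(1+Z)$. By (C2), $Z(M_{-i})\le Z$ for every $i$. By (C1), the cuts of quality at most $1$ contribute at most $5m\cdot m^{-3}$ to $Z$. Since $w(q-1)=e^{-\beta}w(q)$ with $\beta=50(\ln m)/m$, fact (C3) gives
\[D_f(M)\ge\frac{2e^{-\beta}(Z-5m^{-2})+D_d(M)}{1+Z}\ge2(1-\beta)p-\frac{10}{m^2}+(1-p)D_d(M).\]
Hence
\begin{equation}\label{loss}
\Lambda_f(M)\le100\,p\ln m+\frac{10}{m}+(1-p)\Lambda_d(M).
\end{equation}
If some cut of $M$ has quality at least $K$, then $Z\ge m$. In that case \eqref{loss} gives $\Lambda_f(M)\le100\ln m+3$, which suffices. We assume from now on that \textit{all cuts of $M$ have quality less than $K$}.

\textit{Step 2: the shape of $M$.} Every value has at least $m/4$ entries on one side of it. By the assumption on cuts, it therefore occurs fewer than $K$ times.

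Call a word \textit{heavy} if it begins at least $K$ entries of $M$. No word has two heavy children, since the cut between them would have quality at least $K$. The heavy words thus form a chain starting at the empty word. The chain is finite, since every value occurs fewer than $K$ times. Its last word is a fork, and begins fewer than $2K$ entries.

Each step along the chain increases at most one of $\lambda$ and $\rho$, and by less than $K$. In total $\lambda+\rho$ rises from $0$ to more than $8K$, so at least nine steps are taken from forks. Counting the last word, we have ten forks of different lengths. Thus $r(M)\ge10$ and $\ell(M)\ge2$.

If the step from $v$ increases $\rho$, then $v$ is a fork and $v0$ is heavy. The first cut of $v$ has quality less than $K$, so $\lambda(v)<K$. In the same way, a step which increases $\lambda$ requires $\rho(v)<K$. Once one of $\lambda,\rho$ reaches $K$, therefore, the other stays fixed at a value less than $K$. Suppose that it is $\lambda$ which reaches $K$; we return to the other case at the end of Step 4. There is then an integer $\rho_0<K$ such that every heavy word $v$ satisfies
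\begin{equation}\label{frozen}
\rho(v)\le\rho_0,\quad\text{with equality if }\lambda(v)\ge K.
\end{equation}
Put $z=y_{m-\rho_0}$. This is the last entry beginning with the last heavy word, so every heavy word is a prefix of $z$.

\textit{Step 3: stability under deletion.} Let $u$ be the word chosen by $d$ for a list $M_{-i}$; it exists because every value occurs fewer than $K$ times. It is heavy. Each of its children begins at most $(m+1)/2$ entries of $M$, and one of them begins fewer than $K$. Computed in $M$, then,
\[\lambda(u)+\rho(u)>m-\tfrac{m+1}{2}-K>3K.\]
By \eqref{frozen}, $\lambda(u)>2K$ and $\rho(u)=\rho_0$. Computed in $M_{-i}$, it follows that $\lambda(u)>\rho(u)$, and that
\begin{equation}\label{margin}
\rho(u)=\rho_0\ \text{ if } i\le m-\rho_0,\qquad \rho(u)=\rho_0-1\ \text{ if } i>m-\rho_0.
\end{equation}

\textit{Step 4: descent loses at most one.} Put $m'=m-1-\rho_0$ and $M'=\bigl(\gamma(\delta(y_j,z))\bigr)_{1\le j\le m'}$. Using \eqref{margin}, we evaluate the terms $d(M_{-i})(i)$ of the score.
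\begin{itemize}
\item For $i\le m'$, the shorter list formed from $M_{-i}$ is $M'_{-i}$, and the term is $\frac{m'-1}{m-1}f(M'_{-i})(i)$.
\item For $i=m-\rho_0$, the term is $\frac{1+\rho_0}{m-1}$.
\item For $i=m-\rho_0+1$, which occurs when $\rho_0\ge1$, the term is $\frac{\rho_0}{m-1}$.
\end{itemize}
Adding these gives
\[(m-1)D_d(M)\ge(m'-1)D_f(M')+2\rho_0+1=2(m-1)-1-\Lambda_f(M'),\]
that is, $\Lambda_d(M)\le1+\Lambda_f(M')$.

We check that the inductive hypothesis applies to $M'$. The value $\gamma(\infty)$ comes from entries equal to $z$, of which there are fewer than $K$. For finite $t$, the entries giving $\gamma(t)$ share a prefix of length $t$ which is not a prefix of $z$, and so is not heavy. Thus every value occurs in $M'$ fewer than $K\le m'/2$ times. By Lemma \ref{level}(ii), $\ell(M')\le\ell(M)-1$. We conclude that
\begin{equation}\label{descent}
\Lambda_d(M)\le\ell(M)-1+110\ln(m-1).
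\end{equation}
If it is $\rho$ which reaches $K$ in Step 2, we apply the argument to the mirror image of $M$. Step 3 then shows that $d$ mirrors every list $M_{-i}$. So $M$ and its mirror image have the same score under $d$, and \eqref{descent} holds again.

Finally, both $100\ln m+10/m$ and $110\ln(m-1)+10/m$ are at most $110\ln m$. Substituting \eqref{descent} into \eqref{loss} completes the induction.
\end{proof}

\subsection{The game over the real numbers}
Proposition \ref{score} does not guarantee a score of at least $1$ on lists of very high level. To remain better than chance on \textit{every} set, Player 2 will first earn a small surplus without risk, and afterwards stake only that surplus on $f$. The riskless rule follows the stepping-up pattern of Erd\H{o}s and Hajnal, passing from monotone gaps to their logarithms, which also underlies \cite{Jak} and \cite{GST}.

For a list with distinct entries, write $\delta_i=\delta(y_i,y_{i+1})$. Then $\delta_i\ne\delta_{i+1}$ and $\delta(y_i,y_{i+2})=\min(\delta_i,\delta_{i+1})$. We call the list \textit{monotone} if the $\delta_i$ are increasing or decreasing. The \textit{test} on a list of three distinct entries gives its four slots the probabilities $(\frac13,0,\frac23,0)$ if $\delta_1>\delta_2$, and $(0,\frac23,0,\frac13)$ if $\delta_1<\delta_2$.

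\begin{strategy}[The rule $g$]
Let $A$ have $m-1$ distinct entries. If $m\le3$, Player 2 guesses uniformly. Otherwise, with probability $1-\frac1{8m}$, he picks three consecutive entries uniformly at random and applies the test to the four slots adjoining them. With probability $\frac1{8m}$ he acts as follows.
\begin{itemize}
\item If the $\delta_i$ increase, he draws a slot number from $g(\gamma(\delta_1),\dots,\gamma(\delta_{m-2}))$ and guesses the slot of $A$ with that number.
\item If they decrease, he does this for the mirror image and reflects the answer.
\item If $A$ is not monotone, he guesses uniformly.
\end{itemize}
\end{strategy}

\begin{proposition}\label{seed}
Every list $M$ of $m\ge2$ distinct entries has $D_g(M)\ge1$. If $m\ge\ell(M)+10$, then $D_g(M)\ge1+(8m)^{-\ell(M)}$.
\end{proposition}
\begin{proof}
We use induction on $m$, the case $m\le3$ being clear. On a list of four entries, the terms of the score of the test are
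\[
\begin{array}{ll}
(\frac13,0,\frac23,0)\ \text{ or }\ (0,\frac23,0,\frac13)&\text{if }\delta_1,\delta_2,\delta_3\text{ are monotone},\\[2pt]
(0,\frac23,\frac23,0)&\text{if }\delta_2\text{ is the smallest},\\[2pt]
(\frac13,\frac23,0,\frac13)\ \text{ or }\ (\frac13,0,\frac23,\frac13)&\text{if }\delta_2\text{ is the largest}.
\end{array}
\]
The score is thus $1$ in the monotone case and $\frac43$ otherwise.

Now let $m\ge4$. Choosing $i$, together with three consecutive entries of $M_{-i}$ which adjoin slot $i$, is the same as choosing four consecutive entries of $M$ and deleting one. Each $M_{-i}$ has $m-3$ consecutive triples, and $M$ has $m-3$ consecutive quadruples. The score of the test on a random triple is therefore the average of its scores on these quadruples.

If $M$ is not monotone, then neither is some quadruple, and
\[D_g(M)\ge\left(1-\frac1{8m}\right)\left(1+\frac1{3m}\right)\ge1+\frac1{8m}.\]
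This gives both assertions. If $M$ is monotone, we may assume by symmetry that the $\delta_i$ increase. For $i\le m-1$, deleting $y_i$ simply deletes $\delta_i$ from this sequence. With $M'=(\gamma(\delta_1),\dots,\gamma(\delta_{m-1}))$, we get
\[D_g(M)-1=\frac{D_g(M')-1}{8m}\ge0.\]
If also $m\ge\ell(M)+10$, then $r(M)\ge m-1\ge10$. Lemma \ref{level}(ii) gives $\ell(M')\le\ell(M)-1$, and the second assertion follows from the inductive hypothesis for $M'$.
\end{proof}

\begin{strategy}\label{full}
For $t\in\{2,\dots,n\}$, we define a strategy $\sigma_t$ and its weights $W_t$ stage by stage. Having seen a set $A$ of $m-1$ numbers, Player 2
\begin{itemize}
\item guesses uniformly if $m<t$;
\item uses $g$ if $m=t$;
\item if $m>t$, guesses uniformly with probability $1/W_t(A)$, and otherwise uses $f$.
\end{itemize}
Before play begins, he chooses uniformly among $\sigma_2,\dots,\sigma_n$ and the strategy of Theorem \ref{diamond}.
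\end{strategy}

We can now strengthen Diamond's theorem.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For all $n\ge2$ and $N\ge2$, Strategy \ref{full} wins against every $N$-bounded set of $n$ real numbers with probability strictly greater than
\[\frac1{n!}\max\left\{1,\ 2^{\,n-C(\log^*N+\ln n)\ln n}\right\}.\]
In particular, it wins with probability greater than $1/n!$ against every set of $n$ real numbers.
\end{theorem}
\begin{proof}
By \eqref{flow}, $W_t(S)=1$ for $|S|<t$, and $W_t(S)=D_g(S)\ge1$ for $|S|=t$. For $m>t$ and $|A|=m-1$ we have $\varphi(A,i)=\frac1m+(W_t(A)-1)f(A)(i)$. So for $|S|=m$,
\begin{equation}\label{surplus}
W_t(S)-1=\sum_{i=1}^m\bigl(W_t(S_{-i})-1\bigr)f(S_{-i})(i).
\end{equation}
Inductively $W_t\ge1$ everywhere, and so $\sigma_t$ is well defined. The weight $W$ of Strategy \ref{full} is the average of the weights of its $n$ components. By Theorem \ref{diamond}, every $n$-set $S$ and every $t$ satisfy
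\[W(S)>1+\frac{W_t(S)-1}{n}\ge1.\]

Let $S$ be $N$-bounded, and put $L=\log^*N$ and $t=2L+2000$. If $t>n$, the maximum in the statement equals $1$ once $C$ is large, and we are done. Suppose that $t\le n$. Every subset of $S$ has level at most $L$, by Lemma \ref{level}(i). By Proposition \ref{seed}, $W_t-1\ge(8t)^{-L}$ on the $t$-subsets of $S$.

For $m>t$, the number $x_m=(L+110\ln m)/(m-1)$ lies in $[0,1]$. By Proposition \ref{score}, $f$ has score at least $2-x_m\ge2^{1-x_m}$ on the $m$-subsets of $S$. Iterating \eqref{surplus} gives
\[W_t(S)-1\ge(8t)^{-L}\prod_{m=t+1}^n2^{1-x_m}\ge(8n)^{-L}\,2^{\,n-t-(L+110\ln n)\ln n}.\]
After division by $n$, this is at least $2^{n-C(L+\ln n)\ln n}$ for a suitable absolute $C$.
\end{proof}

\subsection{The game over a range of integers}
Suppose now that Player 1 must choose from $[N]$, where $N\ge n$ is known to Player 2. With $S$ ranging over the $n$-subsets of $[N]$, put
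\[V(n,N)=\max_{\text{strategies}}\ \min_S W(S),\qquad D(n,N)=\max_{\text{rules }h}\ \min_S D_h(S).\]
The value of the full game is $V(n,N)/n!$, and that of the die guessing game is $D(n,N)/n$.

To bound these from above we construct mixed strategies for Player 1. For a measure $\mu$ on $m$-sets, let $\|\mu\|$ be its total mass, and let $\partial_i\mu$ be its image under $S\mapsto S_{-i}$.

\begin{lemma}\label{dual}
For $1\le m\le n$, let $\mu_m$ be a measure on the $m$-subsets of $[N]$, with $\mu_n\ne0$. Suppose that $\partial_i\mu_m\le\mu_{m-1}$ pointwise for all $m\ge2$ and $i\le m$. Then $V(n,N)\le\|\mu_1\|/\|\mu_n\|$ and $D(n,N)\le\|\mu_{n-1}\|/\|\mu_n\|$.
\end{lemma}
\begin{proof}
By \eqref{flow}, every strategy satisfies
\[\sum_S\mu_m(S)W(S)=\sum_A\sum_i\partial_i\mu_m(A)\,\varphi(A,i)\le\sum_A\mu_{m-1}(A)W(A).\]
Iterating gives $\sum_S\mu_n(S)W(S)\le\|\mu_1\|$. Likewise, $\sum_S\mu_n(S)D_h(S)\le\|\mu_{n-1}\|$ for every rule $h$.
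\end{proof}

\begin{proposition}\label{upper}
\textup{(i)} If $N\ge2n$, then $V(n,N)\le2^n\exp\bigl(3n\sqrt{n/N}\bigr)$.

\textup{(ii)} Let $n\ge3$. Suppose that either $k=1$ and $N\ge n^6$, or $k$ is an integer with $3\le k\le\min\{n,\ \log^*N-\log^*n-3\}$. Then
\[V(n,N)\le\frac{n+1}{n-2}\,2^{n-k},\qquad D(n,N)\le\frac{n+1}{n-2}\left(2-\frac{k-1}{n-1}\right).\]
\end{proposition}
\begin{proof}
Let $s$ be the distribution on the positive integers with generating function $F(x)=1-\sqrt{1-x}$, which is Sibuya's distribution \cite{Sib} with parameter $\frac12$. Since $F^2=2F-x$, we have $s*s\le2s$. The tails of $s$ have generating function $(1-x)^{-1/2}$, so the mass of $s$ beyond $G$ is
\[\tau(G)=\binom{2G}{G}4^{-G}\le(3G+1)^{-1/2}.\]
On the $a$-subsets of an interval of $B$ integers, define
\[\omega_a(y_1<\dots<y_a)=\frac1B\prod_{j=1}^{a-1}s(y_{j+1}-y_j).\]
Then $\|\omega_a\|\le\|\omega_1\|=1$, and for $a\ge2$,
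\begin{equation}\label{omega}
\partial_1\omega_a\le\omega_{a-1},\qquad\partial_a\omega_a\le\omega_{a-1},\qquad\partial_i\omega_a\le2\omega_{a-1}\quad(1<i<a).
\end{equation}
Restricting to sets whose gaps are all at most $G$ gives
\begin{equation}\label{mass}
\|\omega_a\|\ge\left(1-\frac{(a-1)G}{B}\right)(1-\tau(G))^{a-1}.
\end{equation}

(i) Take $B=N$ and $\mu_m=2^{n-m}\omega_m$, to which Lemma \ref{dual} applies by \eqref{omega}. Take $G=\lfloor N/(2n)\rfloor\ge N/(4n)$. As $\tau(G)\le\frac12$, inequality \eqref{mass} gives
\[\|\mu_n\|\ge\tfrac12e^{-2n\tau(G)}\ge\tfrac12\exp\bigl(-3n\sqrt{n/N}\bigr).\]
Since $\|\mu_1\|=2^{n-1}$, the bound follows.

(ii) Player 1 will split his numbers into $k$ clusters of random sizes. He locates the clusters by Theorem \ref{jakobsen}, and fills each according to $\omega$.

\textit{The locations.} We first find an integer $R\le N/n^6$, and measures $\pi_j$ on the $j$-subsets of $[R]$ for $1\le j\le k$, such that
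\begin{equation}\label{pi}
\|\pi_k\|=1,\qquad\|\pi_j\|\le1+\frac1n,\qquad\partial_i\pi_{j+1}\le\pi_j\quad(j<k,\ i\le j+1).
\end{equation}
For $k=1$, take $R=1$ and the unit mass. For $k\ge3$, apply Theorem \ref{jakobsen} with $\varepsilon=n^{-n-3}$. Since $4n^{n+3}+6\le\exp_2^3(n)$, the $X_i$ lie in $[R]$ for $R=\exp_2^{k+1}(n)$. Moreover
\[n^6R\le2^R\le\tow(k+2+\log^*n)\le\tow(\log^*N-1)<N.\]
Let $P_j$ be the law of $(X_1,\dots,X_j)$. Put $\pi_k=P_k$, and $\pi_j=\max_i\partial_i\pi_{j+1}$ pointwise for $j<k$. The positive parts satisfy
\[(\pi_j-P_j)_+\le\sum_{i=1}^{j+1}\Bigl(\partial_i\bigl[(\pi_{j+1}-P_{j+1})_+\bigr]+(\partial_iP_{j+1}-P_j)_+\Bigr).\]
So $\eta_j=\|(\pi_j-P_j)_+\|$ satisfies $\eta_k=0$ and $\eta_j\le k(\eta_{j+1}+k^2\varepsilon)$. Hence $\eta_j\le k^{k+2}\varepsilon\le1/n$, which proves \eqref{pi}.

\textit{The measures.} Divide $[n^6R]$ into $R$ consecutive blocks of length $B=n^6$. If a set $S$ meets exactly the blocks $t_1<\dots<t_j$, in pieces $S_1,\dots,S_j$, put
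\[\nu(S)=\pi_j(t_1,\dots,t_j)\prod_{b=1}^j\omega_{|S_b|}(S_b),\]
where $\pi_j=0$ for $j>k$. Let $c(m,j)$ be the coefficient of $x^{k-j}$ in $(2+x)^{n-m}$, so that
\[c(m-1,j)=2c(m,j)+c(m,j+1).\]
For an $m$-set $S\subseteq[n^6R]$ meeting $j$ blocks, put $\mu_m(S)=c(m,j)\nu(S)$. Other sets have measure zero.

Let $A\subseteq[n^6R]$ be an $(m-1)$-set meeting $j$ blocks. The number $\partial_i\mu_m(A)$ is the total mass of the sets obtained by inserting a point into slot $i$ of $A$. If the slot lies between two points of one block, this is at most $2c(m,j)\nu(A)$, by \eqref{omega}. Otherwise there are at most three kinds of insertion. The point may become the last of the piece to its left, or the first of the piece to its right; by \eqref{omega}, each kind has mass at most $c(m,j)\nu(A)$. Or it may occupy a new block; by \eqref{pi}, this kind has mass at most $c(m,j+1)\nu(A)$. In every case
\[\partial_i\mu_m(A)\le c(m-1,j)\nu(A)=\mu_{m-1}(A).\]

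\textit{The masses.} An $m$-set meeting $j$ blocks has $\binom{m-1}{j-1}$ possible sequences of piece sizes. By \eqref{mass} with $G=n^4$, we have $\|\omega_a\|\ge1-2(a-1)/n^2$. Together with \eqref{pi}, this gives
\begin{align*}
\|\mu_n\|&\ge\left(1-\frac2n\right)\binom{n-1}{k-1},\\
\|\mu_1\|&\le\left(1+\frac1n\right)\binom{n-1}{k-1}2^{n-k},\\
\|\mu_{n-1}\|&\le\left(1+\frac1n\right)\left[2\binom{n-2}{k-1}+\binom{n-2}{k-2}\right]
=\left(1+\frac1n\right)\binom{n-1}{k-1}\left(2-\frac{k-1}{n-1}\right).
\end{align*}
Lemma \ref{dual} now gives both bounds.
\end{proof}

\begin{remark}\label{choice}
For $n\ge3$ and $N\ge n^6$, part (ii) always applies with some $k\ge\min\{n,\log^*N\}-\log^*n-4$. Take $k=\min\{n,\log^*N-\log^*n-3\}$ if this is at least $3$, and $k=1$ otherwise.
\end{remark}

\begin{theorem}\label{value}
Let $N\ge n\ge3$, and write $L=\log^*N$.
\begin{itemize}
\item[\textup{(a)}] If $n\to\infty$ with $N/n\to\infty$ and $L=o(n)$, then $V(n,N)=(2+o(1))^n$.
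\item[\textup{(b)}] If $n-L\ge440\ln n$, then $V(n,N)\ge\exp\bigl((n-L)^2/(10n)\bigr)$.
\item[\textup{(c)}] If $N\ge n^6$, then $V(n,N)\le2^{\max\{n-L,\,0\}+\log^*n+6}$.
\item[\textup{(d)}] If $L\ge n+\log^*n+3$, then $1<V(n,N)\le1+\frac{3}{n-2}$.
\end{itemize}
\end{theorem}
\begin{proof}
At each stage, let Player 2 use either $f$ or the uniform rule, whichever has the better guarantee. By \eqref{flow}, Lemma \ref{level}(i), and Proposition \ref{score},
\begin{equation}\label{product}
V(n,N)\ge\prod_{m=2}^n\max\left\{1,\ 2-\frac{L-1+110\ln m}{m-1}\right\}.
\end{equation}
(a) For each fixed $\varepsilon>0$, the factors with $m\ge\varepsilon n$ tend uniformly to $2$. Hence $V(n,N)\ge(2-o(1))^n$. The matching upper bound is Proposition \ref{upper}(i).

(b) Put $j=n-L$. There are at least $j/2$ factors with $m\ge L+j/2$, and each is at least
\[1+\frac{m-L-110\ln m}{m-1}\ge1+\frac{j}{4n}\ge e^{j/(5n)}.\]

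(c) This follows from Proposition \ref{upper}(ii) and Remark \ref{choice}, since $\frac{n+1}{n-2}\le4$.

(d) The lower bound is Theorem \ref{diamond}. The upper bound is Proposition \ref{upper}(ii) with $k=n$.
\end{proof}

\begin{remark}
By Proposition \ref{upper}(i), no strategy can guarantee a winning probability above $e^32^n/n!$, even on the subsets of $[n^3]$. The base $2$ in Theorem \ref{main} is therefore best possible.
\end{remark}

\appendix
\section{The last stage alone: further directions}
The game of Gravin, Sun, and Tang \cite{GST} keeps only the final guess.
\begin{quote}
Player 1 labels the faces of a fair $n$-sided die with different integers from $[N]$, and rolls it. Player 2 reads every face except the bottom one, whose rank he must name.
\end{quote}
Here our two bounds agree asymptotically for every ratio of $\log^*N$ to $n$.

\begin{theorem}\label{die}
Uniformly for $n\ge3$ and $N\ge n^6$, the value of the die guessing game is
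\[\frac{D(n,N)}{n}=\frac1n\left(\max\left\{1,\ 2-\frac{\log^*N}{n}\right\}+O\!\left(\frac{\ln n}{n}\right)\right).\]
\end{theorem}
\begin{proof}
Write $L=\log^*N$. The uniform rule gives $D(n,N)\ge1$. If $L\le n$, then $\frac{L-1}{n-1}\le\frac Ln$, so Proposition \ref{score} and Lemma \ref{level}(i) give
\[D(n,N)\ge2-\frac Ln-\frac{110\ln n}{n-1}.\]
In the other direction, Proposition \ref{upper}(ii) and Remark \ref{choice} give
\[D(n,N)\le2-\frac{\min\{n,L\}}{n}+O\!\left(\frac{\log^*n}{n}\right).\qedhere\]
\end{proof}

\begin{remark}\label{open}
We have not obtained the corresponding formula for the full game. If $n\to\infty$ and $(\log^*N)/n\to\alpha\in(0,1)$, then \eqref{product} and Theorem \ref{value}(c) give
\[\int_\alpha^1\log_2\left(2-\frac{\alpha}{x}\right)dx-o(1)\ \le\ \frac{\log_2V(n,N)}{n}\ \le\ 1-\alpha+o(1).\]
The exact rate in this range remains open.
\end{remark}

\end{document}
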